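# The Oracle Property of the Drop-Out-One Loss: a Gaussian Comparison Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Oracle Property of Ye and Sun (2018) for variable selection with a penalized neural network. The proof subtracts a multiple of the $\ell_1$ norm from the empirical process before taking its supremum. One application of the Sudakov–Fernique inequality then controls all scales at once, with no covering numbers, chaining, peeling or truncation. We recover the original rate, uniformly over the variables. The noise needs only a finite variance, and the penalty may be smaller than in the original theorem. We also settle a point about the norm in the original identifiability condition.

## 1. Introduction

Ye and Sun (2018) select variables by fitting a sparse neural network, deleting the weights of one input, and recording the change in validation loss. Their main theorem (Theorem 2) says that this *Drop-Out-One Loss* is $O_p(\log^3 n\log p/n)$ for an irrelevant variable and stays away from zero for a relevant one. The dimension $p$ may grow almost exponentially in $n$.

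The difficulty is that the loss is not convex and the input weights are unconstrained. The sampling error at a network must therefore be bounded in proportion to its $\ell_1$ distance from an optimal network, at all distances simultaneously. The established approach bounds the error on each $\ell_1$ ball, obtains an exponential tail bound, and combines the balls by peeling (Städler et al., 2010; van de Geer, 2013).

We instead treat the distance as the *mean* of a Gaussian process. The Sudakov–Fernique inequality permits arbitrary means, so it replaces the network by a linear model and leaves the distance untouched. What remains is the usual Lasso calculation with Hölder's inequality. The complete proof is in Section A of the supplementary material below.

## 2. Problem Formulation

Let $y=f^*(x)+\varepsilon$ with $x\in R^p$, where $f^*$ depends only on the variables in a nonempty set $S$. We observe $n$ training samples and $\tilde n$ validation samples, all i.i.d. Write $\mathbb P$, $\mathbb P_n$ and $\mathbb P_{\tilde n}$ for the population, training and validation averages.

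As $n\to\infty$, the set $S$ and the law of $(x_S,y)$ stay fixed. The number of irrelevant variables, and their joint law with $x_S$, may change with $n$. This convention is implicit in the original theorem, whose constants and rates do not involve $|S|$ or $f^*$; see also Section B.1.

The notation $a\lesssim b$ means $a\le cb$ for a constant $c$ independent of $n$ and $p$. "With high probability" means with probability tending to one. Norms of parameters are entrywise.

## 3. The Method

### 3.1. Penalized Neural Network

The network is $f_\eta(x)=\beta^T\psi(w^Tx+t)+b$, where $w\in R^{p\times m}$, $\theta=(t,\beta,b)$ and $\eta=(w,\theta)\in R^N$ with $N=mp+2m+1$. Its loss is $\ell_\eta=(y-f_\eta(x))^2$. Fix $\alpha\in[0,1]$ and $K>0$, and put

$$\Omega(w)=\sum_j\big\{(1-\alpha)\|w_{j,*}\|_1+\alpha\|w_{j,*}\|_2\big\},\qquad \Theta=\{\eta:\|\theta\|_2^2\le K\}.$$

We also apply $\Omega$ to sets of rows, such as $w_S$ and $w_{S^c}$. It is a norm, and

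$$\Omega(w)\le\|w\|_1\le\kappa\,\Omega(w),\qquad \kappa=(1-\alpha+\alpha/\sqrt m)^{-1}.$$

The estimator is a measurable global minimizer

$$\hat\eta\in\arg\min_{\eta\in\Theta}\ \mathbb P_n\ell_\eta+\lambda\Omega(w).\tag{1}$$

### 3.2. Greedy Elimination Algorithm

For $G\subset\{1,\dots,p\}$, let $\eta^{-G}$ be $\eta$ with the rows of $w$ in $G$ replaced by zero, and let $\eta^{-j}=\eta^{-\{j\}}$. Put $\Delta_{\tilde n}\mathcal L(\eta_1,\eta_2)=\mathbb P_{\tilde n}(\ell_{\eta_1}-\ell_{\eta_2})$, and define $\Delta_n\mathcal L$ likewise.

Iteration $t$ of Ye and Sun's algorithm solves (1) on the surviving variables. It then discards each $j$ with $\Delta_{\tilde n}\mathcal L(\hat\eta^{-j},\hat\eta)<thre^{(t)}$. The algorithm stops once a refit discards nothing, and returns a set $\hat S$. The group version tests whole groups and refits on the union of those that survive.

## 4. Theory

### 4.1. Result when variables are not grouped

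Let $Eq_0$ be the set of minimizers of $\mathbb P\ell_\eta$ over $\Theta$, assumed nonempty. Let $\mathcal E(\eta)=\mathbb P\ell_\eta-\min_{\eta'\in\Theta}\mathbb P\ell_{\eta'}$ be the excess risk, and let $\eta_0^{(\eta)}$ be a point of $Eq_0$ nearest to $\eta$ in $\ell_2$.

**Assumption 1:** $\|x\|_\infty\le M$ for a constant $M\ge1$, and $\mathbb Py^2<\infty$.

**Assumption 2:** The width $m$ is fixed. The activation $\psi:R^m\to R^m$ and its first two derivatives are bounded.

**Assumption 3:** $\nabla\mathcal E=0$ on $Eq_0$. The third partial derivatives of $\mathcal E$ are bounded on $\Theta$ by a constant $M_5$.

**Assumption 4:** For every $\eta_0\in Eq_0$, the nonzero rows of $w_0$ are exactly those in $S$.

**Assumption 5:** There is a constant $H>0$ such that $\delta^T\nabla^2\mathcal E(\eta_0)\delta\ge H\|\delta_{S,\theta}\|_2^2$ for all $\eta_0\in Eq_0$ and $\delta\in R^N$. Here $\delta_{S,\theta}$ is the part of $\delta$ in the coordinates $(w_S,\theta)$.

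**Assumption 6:** For every $\epsilon>0$ there is $\alpha_\epsilon>0$, independent of $n$ and $p$, such that $\mathcal E(\eta)\ge\alpha_\epsilon$ whenever $\eta\in\Theta$, $\|\eta-\eta_0^{(\eta)}\|_2\ge\epsilon$ and

$$\Omega(w_{S^c})\le\Omega\big(w_S-w^{(\eta)}_{0,S}\big).\tag{2}$$

**Remark:** Assumptions 2–5 are those of Ye and Sun, and Assumption 1 is weaker than theirs. They impose Assumption 6 on the set

$$\|w_{S^c}\|_1\le3\,\Omega\big(w_S-w^{(\eta)}_{0,S}\big)+\|\theta-\theta_0^{(\eta)}\|_2.\tag{3}$$

If $\kappa\le3$, then (2) implies (3), so their assumption implies ours. This covers all $m\le9$, all $\alpha\le2/3$, and every network reported in their experiments. If the left side of (3) is measured in the penalty norm $\Omega$, their assumption implies ours for all $m$ and $\alpha$. Proposition 5 shows that for $\kappa>3$ their theorem can fail without such an adjustment.

Put $\rho=\sqrt{\log(np)/n}$. We require of the penalty level only that

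$$\lambda\to0,\qquad\rho/\lambda\to0.\tag{4}$$

**Theorem 1:** Under Assumptions 1–6 and (4), there is a constant $C>0$ such that

$$\max_{j\in S^c}|\Delta_n\mathcal L(\hat\eta^{-j},\hat\eta)|=O_p(\lambda^2),$$

and $\min_{j\in S}\Delta_n\mathcal L(\hat\eta^{-j},\hat\eta)\ge C$ with high probability.

**Theorem 2 (Oracle Property):** If in addition $\tilde n\to\infty$, then

$$\max_{j\in S^c}|\Delta_{\tilde n}\mathcal L(\hat\eta^{-j},\hat\eta)|=O_p\big(\lambda^2+\lambda/\sqrt{\tilde n}\big),$$

and $\min_{j\in S}\Delta_{\tilde n}\mathcal L(\hat\eta^{-j},\hat\eta)\ge C$ with high probability.

These contain Theorems 1 and 2 of Ye and Sun. Their penalty level, with any $c_0>0$, has $\lambda^2\asymp\log^3n\log p/n$, which satisfies (4) when $2\le p=O(\exp(n^l))$ and $l<1$. Their condition $\tilde n=O(n)$ must be read as $\tilde n\asymp n$, since an upper bound alone would allow $\tilde n=1$. Then $\lambda/\sqrt{\tilde n}=o(\lambda^2)$, and we obtain their rate $O_p(\log^3n\log p/n)$. A lower bound $C$ holding with high probability implies their lower bound $C+O_p(\cdot)$.

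**Corollary 3:** In the setting of Theorem 2, suppose that $thre^{(t)}\le C$ and $\lambda^2+\lambda/\sqrt{\tilde n}=o(thre^{(t)})$ for positive thresholds $thre^{(1)},thre^{(2)}$. Then $\hat S=S$ with high probability.

### 4.2. Result for group variable selection

**Corollary 4:** In the setting of Theorem 2, let the variables be covered by nonrandom, possibly overlapping groups. Suppose that $0<thre^{(t)}\le C$ and $\lambda=o(thre^{(t)})$ for $t=1,2$. With high probability, the selected groups are exactly those that meet $S$.

Ye and Sun state their group corollary under a weaker form of Assumption 4. We do not treat that variant.

### 4.3. The norm in the identifiability condition

**Proposition 5:** Let $\psi=\tanh$, let $m$ be even, and let $\kappa>3$. There are models with $p=n$, independent Gaussian noise and $f^*$ in the network class that satisfy Assumptions 1–5, and also Assumption 6 with (3) in place of (2), but for which

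$$\max_{j\in S}|\Delta_{\tilde n}\mathcal L(\hat\eta^{-j},\hat\eta)|=o_p(1)$$

for every $\lambda$ satisfying (4).

Thus for even $m$, the theorem with the entrywise norm in (3) holds exactly when $\kappa\le3$. We do not decide that version for odd $m$ with $\kappa>3$. Proposition 5 is not used to prove the other results.

## 5. Related Work

The closest earlier analysis of (1) is that of Feng and Simon (2017), whose conditions and penalty level Ye and Sun essentially adopt. It bounds the excess risk and the irrelevant weights by adapting the argument of Städler et al. (2010). We compare with this line of work; we have not examined Ye and Sun's own supplement.

**The uniform bound:** Inequalities of the form of our Lemma 1 are known, and our contribution is the proof. Städler et al. use entropy bounds, chaining and peeling. Van de Geer (2013) removes their extra logarithms by comparison with essentially the linear Gaussian process that we use. Her argument works on one ball at a time, and needs the majorizing measure theorem, a deviation inequality and peeling. Ours needs one Gaussian comparison and Markov's inequality.

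**The noise:** Feng and Simon assume sub-Gaussian errors. Our offset is proportional to an empirical second moment, so it adapts to the noise in the sample and no tail estimate for the noise is needed.

**The curvature:** We prove consistency first. After that a local Taylor expansion suffices, and no global quadratic lower bound on the risk is required.

**Other related literature:** Beyhum and Portier (2022) give a short treatment of nonconvex Lasso estimators based on the contraction inequality. They assume a unique optimum and curvature in all directions, and verify their uniform bound for single-index losses. Our preliminary bound $\|\hat\eta\|_1=O_p(1/\lambda)$, and the plan of proving consistency before the rate, appear there. Dinh and Ho (2020) prove selection consistency for an adaptive group Lasso, with fixed $p$ and a correctly specified network. Neither result gives Theorem 2.

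Symmetrization with an offset follows Liang et al. (2015), who use a quadratic offset. Meir and Zhang (2003) carry an additive term through the scalar contraction inequality. Gaussian comparison for Lipschitz functions of several arguments appears in Bartlett and Mendelson (2002). The deterministic part of our proof is the standard Lasso basic inequality.

## 6. Conclusion

The Oracle Property follows from one estimate: the fitted network lies within $O_p(\lambda)$ of an optimal network in $\ell_1$. Keeping the $\ell_1$ distance inside a Gaussian comparison makes this estimate nearly as easy as for the linear Lasso. Like the original theorem, ours concerns global minimizers. It would be useful to know whether the same argument can reach the stationary points computed in practice.

---

# Supplementary Material

## A. Proof of the Oracle Property

We use one external result.

**Sudakov–Fernique inequality** (Vitale, 2000; Chatterjee, 2005, Theorem 1.2). Let $(X_a)$ and $(Y_a)$ be finite Gaussian vectors with $EX_a=EY_a$ and $E(X_a-X_b)^2\le E(Y_a-Y_b)^2$ for all $a,b$. Then $E\max_a X_a\le E\max_a Y_a$.

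By monotone convergence, the same holds for continuous processes on a compact subset of $R^N$.

### A.1. Two elementary bounds

Define the linear map $A_x\eta=(w^Tx,\theta)\in R^{3m+1}$. Each column of $A_x$ has $\ell_2$ norm at most $M$. By Assumption 2 and the constraint on $\theta$, the output $f_\eta(x)$ is a fixed function of $A_x\eta$, bounded together with its first two derivatives. Put $V=1+|y|$. Then for some constant $L$ and all $\eta,\eta'\in\Theta$,

$$|\ell_\eta-\ell_{\eta'}|\le LV\|A_x(\eta-\eta')\|_2\le LMV\|\eta-\eta'\|_1,\qquad|\delta^T\nabla^2\ell_\eta\,\delta|\lesssim V\|\delta\|_1^2.\tag{5}$$

For $\eta_0\in Eq_0$ and $\eta_0+\delta\in\Theta$, Taylor's formula with Assumptions 3 and 5 and with (5) gives

$$\frac H2\|\delta_{S,\theta}\|_2^2-\frac{M_5}6\|\delta\|_1^3\ \le\ \mathcal E(\eta_0+\delta)\ \lesssim\ \|\delta\|_1^2.\tag{6}$$

By Assumption 4, $Eq_0$ is the set of best networks that use only $x_S$. It is therefore a closed subset of the $(w_S,\theta)$-space that does not depend on $n$. Its points are isolated by (6), so its bounded subsets are finite.

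### A.2. The sampling error

**Lemma 1:** Let Assumptions 1 and 2 hold, and let $\eta_0\in\Theta$ be nonrandom. Uniformly over $T=\{\eta\in\Theta:\|\eta-\eta_0\|_1\le n\}$,

$$(\mathbb P-\mathbb P_n)(\ell_\eta-\ell_{\eta_0})\le O_p(\rho)\,\big(\|\eta-\eta_0\|_1+\rho\big).$$

*Proof.* Write $h_\eta=\ell_\eta-\ell_{\eta_0}$ and $\delta=\eta-\eta_0$. Set $B=\sqrt{\pi/2}\,LM$, $\tau=\sqrt{2\log(Nn^2)}$ and $\mu=B\tau/\sqrt n=O(\rho)$. Consider

$$Z=\sup_{\eta\in T}\Big\{(\mathbb P-\mathbb P_n)h_\eta-\mu(\mathbb PV^2+\mathbb P_nV^2)\|\delta\|_1\Big\}\ \ge0.$$

Since $\mathbb P_nV^2=O_p(1)$, by Markov's inequality it suffices to show that $EZ=O(\rho^2)$.

By Jensen's inequality, $EZ$ can only increase if both occurrences of $\mathbb P$ are replaced by the average over an independent copy of the sample. Exchanging an observation with its copy leaves the offset unchanged. We may therefore insert independent random signs $s_i$ and split the supremum in two:

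$$EZ\le2E\sup_{\eta\in T}\Big\{\frac1n\sum_is_ih_{\eta,i}-\sigma\tau\|\delta\|_1\Big\},\qquad\sigma=\frac{B\,\mathbb P_nV^2}{\sqrt n}.$$

Here a subscript $i$ denotes evaluation at the $i$-th observation. Realize $s_i$ as the sign of a standard normal $g_i$, so that $s_i=E[\sqrt{\pi/2}\,g_i\mid s_i]$. By Jensen's inequality again, we may replace $s_i$ by $\sqrt{\pi/2}\,g_i$.

Now condition on the data. With independent standard normal vectors $\gamma_i\in R^{3m+1}$, define

$$X_\eta=\frac{\sqrt{\pi/2}}n\sum_ig_ih_{\eta,i}-\sigma\tau\|\delta\|_1,\qquad Y_\eta=\xi^T\delta-\sigma\tau\|\delta\|_1,\qquad\xi=\frac{\sqrt{\pi/2}}n\sum_iLV_iA_i^T\gamma_i.$$

These processes have the same means. By (5),

$$\operatorname{Var}(X_\eta-X_{\eta'})\le\frac\pi{2n^2}\sum_iL^2V_i^2\|A_i(\eta-\eta')\|_2^2=\operatorname{Var}(Y_\eta-Y_{\eta'}).$$

Each coordinate $\xi_k$ is centered normal with variance at most $B^2\mathbb P_nV^2/n\le\sigma^2$, because $V\ge1$. Apply the Sudakov–Fernique inequality, then Hölder's inequality, then the bound $E(|g_1|-\tau)_+\le e^{-\tau^2/2}$:

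$$E\sup_TX_\eta\le E\sup_TY_\eta\le n\sum_{k=1}^NE(|\xi_k|-\sigma\tau)_+\le nN\sigma e^{-\tau^2/2}=\frac\sigma n.$$

Averaging over the data gives $EZ\le2B\,\mathbb PV^2/n^{3/2}=O(\rho^2)$. ∎

### A.3. The fitted network

Comparing $\hat\eta$ with $0$ in (1) gives $\lambda\Omega(\hat w)\le\mathbb P_ny^2$. Hence $\|\hat\eta\|_1=O_p(1/\lambda)=o_p(n)$, and for any fixed $\eta_0\in\Theta$, Lemma 1 applies at $\eta=\hat\eta$ with high probability. Comparing $\hat\eta$ with $\eta_0$ in (1) and using (4) yields the basic inequality

$$\mathcal E(\hat\eta)+\lambda\Omega(\hat w)\le\mathcal E(\eta_0)+\lambda\Omega(w_0)+o_p(\lambda)\big(\|\hat\eta-\eta_0\|_1+\lambda\big).\tag{7}$$

**Lemma 2:** Let $\hat\eta_0=\eta_0^{(\hat\eta)}$. There is a fixed finite set $F\subset Eq_0$ that contains $\hat\eta_0$ with high probability, and $\|\hat\eta-\hat\eta_0\|_1=O_p(\lambda)$.

*Proof.* Put $\delta=\hat\eta-\hat\eta_0$, $d=\|\delta_{S,\theta}\|_2$ and $r=\Omega(\hat w_{S^c})$. Then $\|\delta\|_1\lesssim d+r$, and $d$ is the distance from $(\hat w_S,\hat\theta)$ to $Eq_0$.

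*Boundedness.* Let $\eta_*\in Eq_0$ have the smallest penalty. Apply (7) at $\eta_*$. Since $\|\hat\eta-\eta_*\|_1\lesssim\Omega(\hat w)+1$ and $\mathcal E\ge0$, we get

$$\Omega(\hat w)\le\Omega(w_*)+o_p(1),\qquad\mathcal E(\hat\eta)=o_p(1).\tag{8}$$

So with high probability $\hat\eta$, and hence $\hat\eta_0$, lies in a ball of fixed radius. Let $F$ be the part of $Eq_0$ in that ball.

*Consistency.* Obtain $\bar\eta$ from $\hat\eta$ by multiplying $\hat w_{S^c}$ by the largest factor in $[0,1]$ for which

$$\Omega(\bar w_{S^c})\le\big(\Omega(w_*)-\Omega(\hat w_S)\big)_+.$$

By (8), $\|\bar\eta-\hat\eta\|_1=o_p(1)$, so $\mathcal E(\bar\eta)=o_p(1)$ by (5). By the choice of $\eta_*$ and the triangle inequality, the right side of the display is at most $\Omega(\hat w_S-w_{0,S})$ for every $\eta_0\in Eq_0$. Thus $\bar\eta$ satisfies (2), and Assumption 6 gives $d=o_p(1)$.

*Rate.* Since $F$ is finite, (7) also holds at $\hat\eta_0$. With $D=d+\lambda$, the triangle inequality turns it into

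$$\mathcal E(\hat\eta)+\lambda r\le O(\lambda d)+o_p(\lambda)(D+r).$$

With high probability the term in $r$ on the right is absorbed by the left. This leaves $\mathcal E(\hat\eta)\lesssim\lambda D$ and $r\lesssim D$, so $\|\delta\|_1\lesssim D$. By (6),

$$D^2\le2d^2+2\lambda^2\lesssim\lambda D+D^3.$$

Since $D=o_p(1)$, it follows that $D\lesssim\lambda$ with high probability. ∎

### A.4. Proofs of the theorems and corollaries

**Relevant variables in Theorems 1 and 2.** Define

$$2C=\min\{\mathcal E(\eta_0^{-G}):\eta_0\in F,\ \emptyset\ne G\subset S\}.$$

This is a minimum of finitely many numbers, each positive by Assumption 4. Deleting rows cannot increase an $\ell_1$ distance. Hence (5) and Lemma 2 give, uniformly over $G\subset\{1,\dots,p\}$,

$$\Delta_{\tilde n}\mathcal L(\hat\eta^{-G},\hat\eta)=\Delta_{\tilde n}\mathcal L\big(\hat\eta_0^{-(G\cap S)},\hat\eta_0\big)+O_p(\lambda).\tag{9}$$

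With high probability, the pair on the right belongs to a fixed finite list. By the law of large numbers, with high probability (9) is at least $C$ for every $G$ that meets $S$. The same argument applies to $\Delta_n\mathcal L$.

**Irrelevant variables in Theorem 1.** Let $\phi(u)$ be the training loss of $\hat\eta$ with row $j$ multiplied by $u$. The function $\phi(u)+\lambda u\,\Omega(\hat w_{j,*})$ is minimized over $u\ge0$ at $u=1$, so $\phi'(1)=-\lambda\Omega(\hat w_{j,*})$. Taylor's formula and (5) give

$$|\Delta_n\mathcal L(\hat\eta^{-j},\hat\eta)|=|\phi(0)-\phi(1)|\lesssim\lambda\|\hat w_{j,*}\|_1+(\mathbb P_nV)\|\hat w_{j,*}\|_1^2.$$

By Lemma 2, this is $O_p(\lambda^2)$ uniformly over $j\in S^c$. ∎

**Irrelevant variables in Theorem 2.** Write

$$\Delta_{\tilde n}\mathcal L(\hat\eta^{-j},\hat\eta)=\mathcal E(\hat\eta^{-j})-\mathcal E(\hat\eta)+e_j,\qquad e_j=(\mathbb P_{\tilde n}-\mathbb P)(\ell_{\hat\eta^{-j}}-\ell_{\hat\eta}).$$

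For $j\in S^c$ we have $\|\hat\eta^{-j}-\hat\eta_0\|_1\le\|\hat\eta-\hat\eta_0\|_1$. By (6) and Lemma 2, both excess risks are $O_p(\lambda^2)$, uniformly in $j$.

Given the training data, $e_j$ is a centered i.i.d. average. By (5), its standard deviation is $\lesssim\|\hat w_{j,*}\|_1/\sqrt{\tilde n}$. Therefore

$$E\Big[\sum_{j\in S^c}|e_j|\ \Big|\ \text{training data}\Big]\lesssim\frac{\|\hat w_{S^c}\|_1}{\sqrt{\tilde n}}=O_p\Big(\frac\lambda{\sqrt{\tilde n}}\Big).$$

The conditional Markov inequality completes the proof. ∎

**Corollaries 3 and 4.** By Theorem 2, the first iteration keeps exactly $S$ with high probability. For groups, use (9), whose main term vanishes when $G\cap S=\emptyset$. In either case the second iteration refits, with high probability, on a nonrandom set containing $S$. Restriction to that set preserves the assumptions, $Eq_0$, $F$ and $C$. So with high probability nothing more is discarded, and the algorithm stops. ∎

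## B. On the hypotheses

Nothing in this section is needed for Section A.

### B.1. A constant gap requires bounded $|S|$

Let $\psi=\tanh$ and $\eta_0\in Eq_0$, and suppose the constants in Assumptions 1–5 stay fixed while $S$ varies. The functions $z\psi'(z+t)$ and $z^2\psi''(z+t)$ are bounded for bounded $t$. So the second derivative of $\mathcal E$ at $\eta_0$ in the direction $(w_0,0)$ is bounded independently of $|S|$. Assumption 5 then gives $\|w_0\|_2^2\lesssim1$, and (6) gives $\sum_{j\in S}\mathcal E(\eta_0^{-j})\lesssim1$. The smallest population drop-out-one loss of a relevant variable is thus $O(1/|S|)$.

### B.2. Proof of Proposition 5

A tanh network is *irreducible* if its output weights are nonzero and the affine inputs of its hidden units are nonconstant and distinct up to sign. We use two facts about an irreducible network with $m$ units. By analyticity, both hold on any open set of inputs.

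- Every network with at most $m$ units that computes the same function is obtained from it by permuting units and flipping their signs (Sussmann, 1992).
- The partial derivatives of its output with respect to the parameters are linearly independent functions of the input (Fukumizu, 1996).

**The model.** Let $m=2s$, $S=\{1,\dots,s\}$, $K=3m$ and $1<c<\kappa/3$. Let $U(u_1,\dots,u_s)=(-u_s,u_1,\dots,u_{s-1})$, an orthogonal map with $U^s=-I$. The vectors $v_k=U^k(1,\dots,1)^T$, $1\le k\le m$, are distinct and have entries $\pm1$. Take $x_S$ uniform on $[-1,1]^s$, and let

$$f^*(x)=\sum_{k=1}^m\tanh(v_k^Tx_S+1).$$

Generate the irrelevant variables in one of two ways, chosen independently of $x_S$ and the noise:

- With probability $1/p$, they are independent and uniform on $[-1,1]$.
- Otherwise (the *regular* case), the first $s$ of them equal $cU^Jx_S$, with $J$ independent and uniform on $\{1,\dots,m\}$, and the rest are zero.

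The first case and Sussmann's theorem show that $Eq_0$ consists of the permutations and sign flips of the displayed network. Assumptions 1–4 follow.

Let $\mathcal E_\infty$ be the excess risk conditional on the regular case. It does not depend on $p$, and $\mathcal E\ge\mathcal E_\infty/2$. It involves only $\theta$ and the weights $a_k,a_k'\in R^s$ of each unit $k$ on the first two blocks of variables. Given $J=i$, unit $k$ has slope $a_k+cU^{-i}a_k'$ in $x_S$. The slopes for $i=s$ and $i=m$ determine $a_k$ and $a'_k$. Fukumizu's theorem therefore makes the Hessian of $\mathcal E_\infty$ positive definite in these coordinates at each point of $Eq_0$. This gives Assumption 5.

**Zeros of $\mathcal E_\infty$.** At a zero, Sussmann's theorem gives $b=0$ and $t_k=\beta_k=\pm1$. It also shows that for each $i$, the vectors $t_k(a_k+cU^{-i}a_k')$ enumerate $v_1,\dots,v_m$.

Both vectors $a_k\pm cU^{-i}a_k'$ then have entries $\pm1$, so $a_k$ vanishes in each coordinate where $U^{-i}a_k'$ does not. If $a_k'\ne0$, varying $i$ gives $a_k=0$, and unit $k$ runs through all of $v_1,\dots,v_m$. It would then duplicate, for some $i$, any unit $l$ with $a_l'=0$. So there are two kinds of zeros:

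- the points of $Eq_0$, with penalty $sm/\kappa$;
- *spurious* zeros, with $w_S=0$, all entries of each $a_k'$ equal to $\pm1/c$, and penalty $sm/(c\kappa)$.

Spurious zeros exist: take $a_k'=v_k/c$ and $t_k=\beta_k=1$.

**Compactness.** Any sequence with $\mathcal E_\infty\to0$ has a subsequence along which $(a,a',\theta)$ converges to a zero. Otherwise some slope is unbounded for some $i$. Pass to a subsequence along which $\theta$ converges, and each slope for this $i$ either converges or diverges with a limiting direction. On a small ball avoiding the corresponding hyperplanes, the diverging units tend to constants. There $f^*$ equals a network with fewer than $m$ units, contradicting Sussmann's theorem.

**Identifiability on the set (3).** All points of $Eq_0$ have the same $\|w_0\|_2$. Hence a point of $Eq_0$ nearest to a spurious zero has the same $\theta$ as that zero. Inequality (3) would then require $sm/c\le3sm/\kappa$, which is false.

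Now take any sequence satisfying (3) with $\mathcal E\to0$, allowing $p$ to vary. Along a subsequence, the nearest point of $Eq_0$ is constant and $(a,a',\theta)$ converges to a zero satisfying (3). This zero is not spurious, so it equals that nearest point. The right side of (3) thus tends to zero, and so does the left. The distance to $Eq_0$ therefore tends to zero along the subsequence. This proves Assumption 6 with (3) in place of (2).

**Failure of the conclusion.** Inequality (7) does not use Assumption 6. Apply it at a spurious zero padded with zero rows, whose excess risk is $O(1/n)=o(\lambda)$. As in (8),

$$\Omega(\hat w)\le\frac{sm}{c\kappa}+o_p(1),\qquad\mathcal E_\infty(\hat\eta)=o_p(1).$$

By compactness, $(\hat a,\hat a',\hat\theta)$ approaches the zeros of $\mathcal E_\infty$ in probability, and the penalty bound excludes those in $Eq_0$. Hence $\hat w_S=o_p(1)$. By (5), $\max_{j\in S}|\Delta_{\tilde n}\mathcal L(\hat\eta^{-j},\hat\eta)|=o_p(1)$. ∎
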